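# EXISTENCE OF OPTIMAL TEAM ALLOCATIONS UNDER TRANSVERSAL LINEAR OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize $\int e(x,q_1(L_1x),\dots,q_n(L_nx))\,d\mu(x)$ over functions $q_i$ with values in compact metric spaces. Here $\mu$ has a density on $\mathbb R^d$, the $L_i$ are linear maps no two of which determine a common nonzero linear functional, and $e$ is integrably bounded and upper semicontinuous in the actions. No concavity is assumed, and the joint law of the $L_ix$ may be singular. We prove that every weak limit of plans is a mixture of plans. Hence the maximum is attained. Under $m$ lower semicontinuous cost constraints, the maximum over mixtures is attained by mixing $m+1$ plans. We also treat Gaussian observations of any dimension which, apart from a part common to all agents, are pairwise transversal and satisfy finitely many independent linear relations. This includes every Gaussian pair. For these, all such problems have solutions if and only if the sum of the observation spaces is closed.

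Wagner and Stone [17] obtained existence of an optimal allocation, and a pointwise multiplier rule, without concavity. Their functional involves one allocation, as in search for a stationary target [1]. If the target has unknown initial position $p$ and unknown constant velocity $v$, then allocations made at times $t_1,\dots,t_n$ are coupled through the values $q_i(p+t_iv)$. This is a static team problem in the sense of Radner [12]. The general existence theorems known to us require concavity, as in [15], or observations whose joint law is absolutely continuous with respect to a product measure, possibly after conditioning on common information [9], [10], [14], [18]. Three positions on a straight track violate the latter condition. Rapid oscillations of different $q_i$ can then resonate, so the objective is not weakly continuous in the separate allocations.

Theorem 6 shows that, for pairwise transversal linear observations of a vector with a density, every such resonance can be reproduced by choosing an ordinary plan at random. The proof uses the inverse theorem for the Gowers norms. Existence and a multiplier rule are given in Theorem 7 and Corollary 8. Theorem 11 gives a necessary and sufficient condition for existence with infinite-dimensional Gaussian observations satisfying Assumption 10. Remarks 9 and 13 give counterexamples to stronger statements, and Remark 14 credits the methods used.

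Fix a standard Borel probability space $(X,\mu)$ and $n\ge2$ Borel *observations* $y_i:X\to Y_i$, with $Y_i$ standard Borel. Let $U_1,\dots,U_n$ be nonempty compact metric spaces and $U=\prod U_i$. A *plan* is a tuple of Borel maps $q_i:Y_i\to U_i$; we write $q(x)=(q_i(y_i(x)))_i$. A *mixed plan* is a jointly Borel family $q^\theta$ of plans, where the random parameter $\theta$ is independent of $x$. Expectation is denoted by $\mathbf E$, and the imaginary unit by $\mathbf i$.

Let $\mathcal Y$ be the space of Young measures, that is, of probabilities on $X\times U$ with first marginal $\mu$. Its topology is generated by the integrals of $K(x)\prod\varphi_i(u_i)$, where $K\in L^1(\mu)$ and $\varphi_i\in C(U_i)$. It is compact, convex, and metrizable. A Borel integrand which is upper semicontinuous in $u$ and bounded above by an integrable function of $x$ defines an upper semicontinuous functional on $\mathcal Y$; see [3]. We identify a mixed plan with the law of $(x,q^\theta(x))$.

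We say that the observations have the *mixture property* if, for every choice of the $U_i$, the mixed plans form a closed subset of $\mathcal Y$.

**Assumption 1.** In Lemmas 3–5 and Theorem 6 we assume:

(i) $X=\mathbb R^d$ and $\mu$ has a density;

(ii) $y_i=L_ix$, where $L_i:\mathbb R^d\to\mathbb R^{d_i}$ is linear and $d_i\ge1$;

(iii) the observations are *pairwise transversal*: $(L_i,L_j)$ is onto $\mathbb R^{d_i}\times\mathbb R^{d_j}$ whenever $i\ne j$.

**LEMMA 2.** *For arbitrary observations:*

(i) *the mixture property holds if every limit of plans is a mixed plan;*

(ii) *it depends only on the joint law of the $y_i$, and passes to any law absolutely continuous with respect to that one;*

(iii) *it persists when an independent random variable is shown to all agents;*

(iv) *if it holds after the agents are given additional private variables, independent of each other and of $x$, then it held before.*

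*Proof.* The plans form a Polish subspace $\mathcal Q$ of $\mathcal Y$, with the topology of convergence in measure, and evaluation on $\mathcal Q$ has a jointly Borel version. Thus the mixed plans are exactly the barycenters of probabilities on $\mathcal Q$. They lie in the closed convex hull $\mathcal K$ of $\mathcal Q$.

By Milman's theorem, an extreme point of $\mathcal K$ is a limit of plans. Under the hypothesis of (i) it is a mixed plan, and being extreme it is a plan. Choquet's theorem [11] now shows that every point of $\mathcal K$ is a mixed plan.

For (ii), replace $K$ by its conditional expectation given the observations, so that we may take $X=\prod Y_i$. Suppose $\mu'\ll\mu$ and a sequence of plans converges under $\mu'$. A subsequence converges under $\mu$ to a mixed plan. Testing with $K\,d\mu'/d\mu$ shows that this mixed plan is also the limit under $\mu'$.

For (iii), let $x_0$ be the new variable, and disintegrate a limit of plans into measures $\nu_{x_0}\in\mathcal Y$. Countably many linear inequalities among the test integrals define $\mathcal K$ in $\mathcal Y$. Each passes to the limit after integration over any Borel set of values of $x_0$. Hence $\nu_{x_0}\in\mathcal K$ a.e. By von Neumann's selection theorem, $\nu_{x_0}$ is the barycenter of a probability on $\mathcal Q$ depending measurably on $x_0$. Realize this probability as the law of a Borel function of $x_0$ and one uniform variable $\theta$.

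For (iv), pass to a subsequence converging in the enlarged problem, and include the private variables in $\theta$. ∎

We need some facts about nilpotent groups; see [4], [13]. By a *nilpotent group* we mean a connected, simply connected nilpotent Lie group $G$. Its exponential map is a diffeomorphism. Its *connected subgroups*, meaning the exponentials of subalgebras, are closed. A *nilmanifold* is a quotient $G/\Gamma$ by a lattice, that is, by a discrete cocompact subgroup. A discrete subgroup whose logarithms span the Lie algebra is a lattice [13, Theorem 2.1]. A *horizontal character* is a nonzero continuous homomorphism $\chi:G\to\mathbb R$ with $\chi(\Gamma)\subset\mathbb Z$.

Let $\mathfrak g^0=\mathfrak g^1=\mathfrak g$ and $\mathfrak g^{j+1}=[\mathfrak g,\mathfrak g^j]$ for $j\ge1$. For an integer $D\ge1$, let $P_D(\mathbb R^p,G)$ consist of the maps
$$y\mapsto\exp\sum_\alpha y^\alpha X_\alpha,\qquad X_\alpha\in\mathfrak g^{\lceil|\alpha|/D\rceil}.$$
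Their logarithms form a finite-dimensional nilpotent Lie algebra, so $P_D$ is a nilpotent group under pointwise multiplication. It contains every map whose logarithm is a polynomial of degree at most $D$. Affine substitutions preserve these classes. A *nil-family* is a sequence of maps $\zeta^k(y)=g^k(y)\Gamma$, with $G/\Gamma$ and $D$ fixed and $g^k\in P_D(\mathbb R^p,G)$. The coefficients of $g^k$ need not be bounded.

We use three published theorems.

**(A)** (Green, Tao, and Ziegler [8].) Given $n\ge2$ and $\delta>0$, there are finitely many nilmanifolds, with Riemannian metrics, and constants $c_0,C>0$ with the following property. If $f:\mathbb Z\to[-1,1]$ vanishes outside $\{0,\dots,N-1\}$ and
$$\sum_{a\in\mathbb Z,\ h\in\mathbb Z^n}\ \prod_{\omega\in\{0,1\}^n}f(a+\omega\cdot h)\ge\delta N^{n+1},$$
then $|\sum_jf(j)F_0(b^jz\Gamma)|\ge c_0N$ for one of these $G/\Gamma$, some $b,z\in G$, and some $C$-Lipschitz $F_0:G/\Gamma\to[-1,1]$.

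**(B)** (Green and Tao [7, Theorem 2.9].) Given $G/\Gamma$, $D$, $\delta>0$, and a continuous $F$ of Haar mean zero, there are a constant $C$ and a finite set of horizontal characters with the following property. If $g\in P_D(\mathbb R,G)$ and $|\sum_{j=1}^NF(g(j)\Gamma)|>\delta N$, then for one of these characters, writing $\chi(g(j))=\sum_r\alpha_r\binom jr$, we have $\operatorname{dist}(\alpha_r,\mathbb Z)\le CN^{-r}$ for all $r\ge1$.

**(C)** (Chevalley and Rosenlicht; see [4, Theorem 3.1.4].) The orbits of a connected Lie group acting by unipotent linear maps on a finite-dimensional real vector space are closed. Consequently, *if $A$ and $B$ are connected subgroups of a nilpotent group, then $AB$ is closed.* To see this, embed the group in unipotent triangular matrices and take the orbit of the identity under $M\mapsto aMb^{-1}$.

Fix a nonprincipal ultrafilter on the positive integers, and write $\operatorname{Lim}$ for limits in $k$ along it.

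**LEMMA 3.** *Given $K\in L^1(\mathbb R^d)$, $\varepsilon>0$, and an index $i$, there are a cube $Q\subset\mathbb R^{d_i}$ and $c>0$ with the following property. If $f_j^k:\mathbb R^{d_j}\to[-1,1]$ are Borel and*
$$\Big|\operatorname{Lim}\int K(x)\prod_jf_j^k(L_jx)\,dx\Big|>\varepsilon,\tag{1}$$
*then there are a nil-family $\zeta^k$ on $\mathbb R^{d_i}$, a continuous $F$ with $|F|\le1$, and a cube $Q'\subset Q$ such that*
$$\Big|\operatorname{Lim}\int_{Q'}f_i^k(y)F(\zeta^k(y))\,dy\Big|\ge c.$$

*Proof.* Take $i=1$ and $p=d_1$. By transversality, $L_1$ has linear right inverses $V_1,\dots,V_n$ with $L_jV_j=0$ for $j\ge2$. Choose a ball $S$ and $\tau>0$ such that
$$\Big\|K\Big(\cdot+\sum_j V_jt_j\Big)-K1_S\Big\|_1<\varepsilon/2\quad\text{for all }t_j\in[0,\tau]^p.$$
Let $Q$ be a half-open cube containing $[0,\tau]^p$ and $L_1S+[0,n\tau]^p$.

Fix $k$ for which the integral in (1) exceeds $\varepsilon$ in modulus. Translate $x$ by $\sum V_jt_j$ and average over the $t_j$. For some $x\in S$, the average over $[0,\tau]^{np}$ of
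$$f_1^k\Big(L_1x+\sum_j t_j\Big)\prod_{j\ge2}f_j^k\Big(L_jx+\sum_lL_jV_lt_l\Big)$$
has modulus at least $\varepsilon/(2\|K\|_1)$. The $j$th factor in the product omits $t_j$. The indicator of $[0,\tau]^{np}$ is also a product of factors each omitting some $t_j$.

Regard $Q$ as a torus. Applying the Cauchy–Schwarz inequality once in each $t_j$ gives $\|f_1^k\|_{(n)}\ge\delta$, where $\delta>0$ does not depend on the functions and
$$\|f\|_{(n)}^{2^n}=\mathbf E_{y,h_1,\dots,h_n\in Q}\prod_{\omega\in\{0,1\}^n}f(y+\omega\cdot h)$$
defines the Gowers norm.

We next discretize. Rescale so that $Q=[0,1)^p$. Choose a continuous $f$ on the torus with $|f|\le1$ and $\|f-f_1^k\|_{L^{2^n}}<\min(\delta/4,1/k)$. The $L^{2^n}$ norm dominates the Gowers norm. For a large multiple $N$ of 4, Riemann sums therefore show that $a\mapsto f(a/N)$ has Gowers norm at least $\delta/2$ on $(\mathbb Z/N\mathbb Z)^p$. We may also assume that $f$ varies by less than $1/k$ on cubes of side $1/N$.

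Cut $Q$ into $4^p$ congruent half-open cubes. By the triangle inequality, the restriction of the sampled function to one of them, say $NQ'$, has norm at least $4^{-p}\delta/2$. Put $\ell(a)=\sum_ra_rN^{r-1}$. For integer points of $NQ'$, both relations
$$a+a'\equiv a''+a'''\pmod N,\qquad \ell(a)+\ell(a')=\ell(a'')+\ell(a''')$$
are equivalent to $a+a'=a''+a'''$. Thus $\ell$ matches parallelepipeds bijectively, and (A), with $N^p$ in place of $N$, gives
$$\Big|\sum_{a\in NQ'\cap\mathbb Z^p}f(a/N)F_0(g(a)\Gamma)\Big|\ge c_0N^p,\qquad g(a)=b^{\ell(a)}z.\tag{2}$$
Here $g\in P_1(\mathbb R^p,G)$.

To return to a continuous variable, let $\tilde G=\mathbb R^p\times P_1(\mathbb R^p,G)$, with product
$$(t,h)(t',h')=(t+t',\,h(\cdot-t')h').$$
This group is nilpotent. Indeed, if $G$ has step $s$, a nonzero iterated bracket contains at most $s$ polynomial entries and at most $s^2$ differentiations.

Let $\tilde\Gamma$ consist of the pairs with $t\in\mathbb Z^p$ and $h(\mathbb Z^p)\subset\Gamma$. It is discrete, because $h$ is determined by its values at a fixed finite set of integer points. It contains $(0,\exp(y^\alpha X))$ whenever $X\in\mathfrak g^{|\alpha|}$ and $\exp X\in\Gamma$, and such $X$ span $\mathfrak g^{|\alpha|}$. Hence it is a lattice.

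Choose a continuous $\beta$ supported in $(0,1)^p$, with $0\le\beta\le1$ and $\int\beta=1/2$. Then
$$F(t,h)=\sum_{a\in\mathbb Z^p}\beta(t-a)F_0(h(a)\Gamma)$$
is continuous, bounded by 1, and right invariant under $\tilde\Gamma$. The map $y\mapsto(Ny,g)=(Ny,1)(0,g)$ belongs to $P_1(\mathbb R^p,\tilde G)$. With $\zeta^k(y)=(Ny,g)\tilde\Gamma$, (2) yields
$$\Big|\int_{Q'}f_1^k\,F(\zeta^k)\,dy\Big|\ge c_0/2-2/k.$$
Along the ultrafilter, $Q'$ and $G/\Gamma$ are constant, and $F_0$ converges uniformly by the Arzelà–Ascoli theorem. This proves the lemma. ∎

**LEMMA 4.** *Let $H/\Lambda$ be a nilmanifold with Haar probability $m_H$, and let $h^k\in P_D(\mathbb R^d,H)$ with $h^k(0)=1$. Suppose that, for each horizontal character $\chi$, the coefficient norm of the polynomial $\chi\circ h^k$ tends to infinity along the ultrafilter. Then, for $K\in L^1(\mathbb R^d)$ and continuous $F$,*
$$\operatorname{Lim}\int K(x)F(h^k(x)\Lambda)\,dx=\int K\,dx\int F\,dm_H.$$

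*Proof.* We may assume that $F$ has mean zero, $|F|\le1$, and $K$ is continuous with compact support and $\|K\|_1\le1$. Suppose the limit exceeds $3\delta>0$ in modulus. Choose $\tau$ so that $\|K(\cdot+v)-K\|_1<\delta$ for $|v|\le\tau$. For a set of $k$ in the ultrafilter, translating and averaging gives
$$\Big|\int_0^1F(h^k(x+tv)\Lambda)\,dt\Big|>\delta$$
on a set of pairs $(x,v)\in\operatorname{supp}K\times\{|v|\le\tau\}$ whose measure is bounded below independently of $k$.

For such a pair, apply (B) to $j\mapsto h^k(x+jv/N)$ and let $N\to\infty$. One character $\chi$ of the finite set occurs for infinitely many $N$. The numbers $N^r\alpha_r$ tend to the derivatives at 0 of $t\mapsto\chi(h^k(x+tv))$. In particular $\alpha_r\to0$ for $r\ge1$, so these derivatives are at most $C$ in modulus. Therefore
$$|\chi(h^k(x+v))-\chi(h^k(x))|\le2C.$$

For one $\chi$ and a set of $k$ in the ultrafilter, this holds on sets of measure bounded below. By the Remez inequality, a polynomial of bounded degree that is bounded on such a subset of a fixed ball has bounded coefficients. Setting $x=0$ bounds $\chi\circ h^k$, a contradiction. ∎

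The next lemma is the main step. It shows that the limiting joint law of nil-families depends on $x$ only through translations that the agents can apply separately.

**LEMMA 5.** *For each $i$, let $\zeta^k_{ij}:\mathbb R^{d_i}\to G_{ij}/\Gamma_{ij}$, $j=1,2,\dots$, be nil-families. Put $Z_i=\prod_jG_{ij}/\Gamma_{ij}$ and $\zeta_i^k=(\zeta_{ij}^k)_j$. There are continuous maps $a_i:\mathbb R^{d_i}\to\prod_jG_{ij}$ and a probability $\sigma$ on $\prod_iZ_i$ such that, as Young measures,*
$$\operatorname{Lim}\ \operatorname{law}\big(x,(\zeta_i^k(L_ix))_i\big)=\operatorname{law}\big(x,(a_i(L_ix)z_i)_i\big),\tag{3}$$
*where $(x,z)$ has law $\mu\times\sigma$.*

*Proof.* First keep only the indices $j\le r$. Let $G$, $\Gamma$, and $P$ be the products of the corresponding $G_{ij}$, $\Gamma_{ij}$, and $P_{D_{ij}}(\mathbb R^d,G_{ij})$. Let $A\subset P$ consist of the maps whose $(i,j)$ component depends only on $L_ix$. This is a linear condition on logarithms, so $A$ is a connected subgroup. The joint sequence is $g^k(x)\Gamma$ with $g^k\in A$. Multiplying on the right by elements of $\Gamma$, we may assume that $g^k(0)$ is bounded.

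Consider the connected subgroups $H\subset G$ in which $H\cap\Gamma$ is a lattice and for which there is a factorization in $P$,
$$g^k=s^kh^k,\qquad s=\operatorname{Lim}s^k\text{ exists in }P,\qquad h^k(\mathbb R^d)\subset H,\qquad h^k(0)=1.\tag{4}$$
The group $G$ qualifies, with $s^k=g^k(0)$. Choose $H$ of least dimension. Let $B$ be the connected subgroup of $H$-valued members of $P$ that equal 1 at the origin.

Suppose $\chi\circ h^k$ had a finite limit for some horizontal character $\chi$ of $H$. On $B$, the polynomial $\chi\circ h$ is linear in $\log h$. A linear right inverse on the image gives $b^k\in B$ such that $\operatorname{Lim}b^k$ exists and $\chi\circ b^k=\chi\circ h^k$. Then
$$g^k=(s^kb^k)\big((b^k)^{-1}h^k\big)$$
is a factorization (4) for $\ker\chi$. This subgroup is connected, and it meets $\Gamma$ in a lattice because $\chi(H\cap\Gamma)$ is discrete. That contradicts minimality.

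Lemma 4 therefore applies to $h^k$. Since $s^k\to s$ locally uniformly, the limiting conditional law of $g^k(x)\Gamma$ given $x$ is
$$\sigma_x^r=s(x)_*m_H,$$
where $m_H$ is regarded as a measure on $H\Gamma/\Gamma$.

Now $s^k=g^k(h^k)^{-1}\in AB$. By (C), $s=ab$ for some $a\in A$ and $b\in B$. Each $b(x)$ preserves $m_H$, so $\sigma_x^r=a(x)_*m_H$. Replacing $a$ by $a\,a(0)^{-1}$ shows that
$$S_r=\{a\in A:\ a(0)=1\text{ and }\sigma_x^r=a(x)_*\sigma_0^r\text{ for all }x\}$$
is nonempty.

It remains to make the choices consistent in $r$. Two members of $S_r$ differ by a continuous map into the stabilizer of $\sigma_0^r$ that equals 1 at the origin. Such a map takes values in the identity component of the stabilizer, which is again a linear condition on its logarithm. Thus $S_r$ is a coset of a connected subgroup of $A$.

The measures $\sigma^r_x$ are continuous in $x$ and are determined a.e. by the limit. Hence for $r'>r$, the measure $\sigma_x^{r'}$ projects to $\sigma_x^r$ for every $x$, and $S_{r'}$ projects into $S_r$. For fixed $r$, these images form a decreasing sequence of nonempty cosets of connected subgroups of a finite-dimensional group. By dimension they stabilize, say at $S_r^*$. Then $S_{r+1}^*$ projects onto $S_r^*$, so we can choose compatible elements successively. These define the $a_i$. Taking $\sigma$ to be the projective limit of the $\sigma_0^r$ proves (3). ∎

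**THEOREM 6.** *Under Assumption 1, the observations have the mixture property.*

*Proof.* By Lemma 2(i) and (ii), we may take $\mu$ standard Gaussian and consider a sequence of plans $q^k\to\nu$. Let $p_i$ be the density of $L_ix$; it is positive and continuous.

Fix $i$ and a dense sequence $(\varphi_l)$ in the unit ball of $C(U_i)$. For a countable collection $\zeta^k$ of nil-families on $\mathbb R^{d_i}$, let
$$\pi=\operatorname{Lim}\ \operatorname{law}\big(y,\zeta^k(y),q_i^k(y)\big),\qquad y\sim p_i,$$
and denote the coordinates under $\pi$ by $(y,z,u)$. The quantity
$$\sum_l2^{-l}\big\|\mathbf E_\pi[\varphi_l(u)\mid y,z]\big\|_2^2$$
is bounded, and does not decrease when the collection is enlarged. Its supremum is therefore attained by the union of a maximizing sequence of collections.

Call this collection $\zeta_i^k$, let $\pi_i$ be the corresponding limit, and let $\kappa_i(du\mid y,z)$ be the conditional law of $u$. By Pythagoras' theorem, adjoining another nil-family leaves the conditional expectation $\kappa_i\varphi$ of every $\varphi\in C(U_i)$ unchanged. Apply Lemma 5 to these collections to obtain $a_i$ and $\sigma$.

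Fix $K\in L^1(\mathbb R^d)$, $\varepsilon>0$, and $\varphi_i\in C(U_i)$ with $|\varphi_i|\le1/2$. For $\eta>0$, choose continuous $\Phi_i(y,z)$ with $|\Phi_i|\le1/2$ and $\|\Phi_i-\kappa_i\varphi_i\|_{L^1(\pi_i)}<\eta$. Put
$$r_i^k(y)=\varphi_i(q_i^k(y))-\Phi_i(y,\zeta_i^k(y)).$$
Let $Q$ and $c$ be given by Lemma 3. For every nil-family $\tilde\zeta^k$, continuous $F$ with $|F|\le1$, and cube $Q'\subset Q$, maximality gives
$$\Big|\operatorname{Lim}\int_{Q'}r_i^k\,F(\tilde\zeta^k)\,dy\Big|\le\eta\sup_Q(1/p_i).$$
For small $\eta$ the right side is less than $c$. By Lemma 3, replacing the factors $\varphi_i(q_i^k)$ by $\Phi_i(\cdot,\zeta_i^k)$ one at a time then changes the limit of their integral against $K$ by at most $n\varepsilon$. By (3), the new limit is
$$\iint K(x)\prod_i\Phi_i\big(L_ix,a_i(L_ix)z_i\big)\,d\sigma(z)\,dx.$$

Equation (3) also identifies the $(y,z)$ marginal of $\pi_i$ as the law of $(L_ix,a_i(L_ix)z_i)$. We may therefore let $\eta\to0$, by bounded convergence in measure, and then let $\varepsilon\to0$. This gives
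$$\lim_k\int K\prod_i\varphi_i(q_i^k(L_ix))\,dx=\iint K\prod_i(\kappa_i\varphi_i)\big(L_ix,a_i(L_ix)z_i\big)\,d\sigma\,dx.\tag{5}$$

Represent $\kappa_i(\cdot\mid y,z)$ as the law of a Borel function $R_i(y,z,t_i)$, with $t_i$ uniform on $[0,1]$. Let $\theta=(z,t_1,\dots,t_n)$ have independent entries, with $z\sim\sigma$. Then (5) says that $\nu$ is the mixed plan
$$q_i^\theta(y)=R_i\big(y,a_i(y)z_i,t_i\big).\qquad∎$$

We turn to optimization. Let $e:X\times U\to\mathbb R$ be Borel, upper semicontinuous in $u$, and bounded in modulus by an integrable function of $x$. Let $c=(c_1,\dots,c_m):X\times U\to[0,\infty]^m$ be Borel and lower semicontinuous in $u$. Define
$$E(q)=\int e(x,q(x))\,d\mu,\qquad C(q)=\int c(x,q(x))\,d\mu,$$
with a further average over $\theta$ for mixed plans. We use $0\cdot\infty=0$.

For $v\in\mathbb R^m$, let $V(v)$ be the supremum of $E$ over plans with $C\le v$. Let $W(v)$ be the same supremum over mixed plans. The function $W$ is concave and nondecreasing on the set $\mathcal D$ of budgets for which some mixed plan is feasible. Following [17], call $v\in\mathcal D$ *extremizing* if $(v,W(v))$ is not a convex combination of other points of the graph of $W$.

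**THEOREM 7.** *Suppose the observations have the mixture property, as they do under Assumption 1. Then:*

(i) *for each $\lambda\ge0$, some plan maximizes $E-\lambda\cdot C$; in particular, some plan maximizes $E$;*

(ii) *for $v\in\mathcal D$, $W(v)$ is attained by mixing at most $m+1$ plans, so $W$ is the least concave majorant of $V$;*

(iii) *if $v$ is extremizing, then $V(v)=W(v)$, and this value is attained by a plan;*

(iv) *if $v$ is interior to $\mathcal D$, there is $\lambda\ge0$ such that each plan $q$ used in* (ii) *maximizes $E-\lambda\cdot C$ among plans of finite cost. For each $i$ and a.e. $y$, the action $q_i(y)$ then maximizes*
$$u_i\mapsto\mathbf E\big[(e-\lambda\cdot c)\big(x,u_i,(q_j(y_j))_{j\ne i}\big)\,\big|\,y_i=y\big]$$
*among actions of finite conditional cost.*

*Proof.* The mixed plans form a compact set, on which $E$ is upper and $C$ is lower semicontinuous. Thus some mixed plan maximizes $E-\lambda\cdot C$. Almost every plan in the mixture does so too, proving (i).

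Likewise some $q^\theta$ attains $W(v)$. The mean of the integrable vector $(E(q^\theta),C(q^\theta))$ lies in the convex hull of its values. By Carathéodory's theorem, it is a combination, with positive weights $\alpha_j$, of at most $m+2$ affinely independent values $(E(q^j),C(q^j))$. If there were $m+2$, the weights could be changed to increase $E$ at the same cost. This proves (ii).

Put $v^j=C(q^j)+v-\sum_l\alpha_lC(q^l)$. Then $v^j\ge C(q^j)$, $\sum\alpha_jv^j=v$, and
$$W(v)=\sum\alpha_jE(q^j)\le\sum\alpha_jW(v^j)\le W(v).$$
If $v$ is extremizing, each $v^j$ equals $v$. Each $q^j$ is then feasible and optimal, proving (iii).

For (iv), let $\lambda\ge0$ be a supergradient of $W$ at $v$. Every plan of finite cost satisfies $E-\lambda\cdot C\le W(v)-\lambda\cdot v$. The optimal mixture satisfies the reverse inequality, so equality holds for each $q^j$. If the pointwise assertion failed, measurable selection would give better actions on a set of $y$ of positive measure. Using them on a subset of positive measure where their conditional costs are bounded would increase $E-\lambda\cdot C$, a contradiction. ∎

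**COROLLARY 8.**

(i) *Suppose each agent observes one real linear form in a finite-dimensional vector with a density. Then Theorem 7 applies, with no condition on the forms. In particular, it applies to jointly Gaussian scalar observations with any covariance.*

(ii) *For pairwise transversal $L_i$ and $K\in L^1(\mathbb R^d)$, the form $\int K(x)\prod f_i(L_ix)\,dx$ attains its norm on $L^\infty\times\dots\times L^\infty$.*

(iii) *Let a target in Euclidean space follow a polynomial track $\gamma_x(t)$ of fixed degree at least one, whose coefficient vector $x$ has a density. At distinct times $t_1,\dots,t_n$, apply effort densities $q_i\ge0$, with costs $C_i=\int q_i(y)\,dy$. Let the conditional detection probability be $b(x,(q_i(\gamma_x(t_i)))_i)$, with $b$ Borel and upper semicontinuous in the efforts. Then for any positive prices $\lambda_i$, some search plan maximizes detection probability minus $\lambda\cdot C$, and parts* (ii)–(iv) *of Theorem 7 hold.*

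*Proof.* For (i), merge agents whose nonzero forms are proportional, and use Lemma 2(iv) for zero forms. For (ii), maximize the real part of the form over actions of modulus at most one.

For (iii), the positions at two distinct times are transversal. Take $\mu$ standard Gaussian and absorb the density of $x$ into $e$. Take $U_i=[0,\infty]$ and $c_i=u_i/p_i(L_ix)$, and put $b=1$ when some effort is infinite. This extension is upper semicontinuous and does not affect plans of finite cost. ∎

**Remark 9.** In both examples below, $(s,t)$ is standard Gaussian in the plane and the actions are angles.

Linearity cannot be replaced by smoothness in Theorem 6. Let $h$ be smooth and supported in a disc $B$, with $h=1$ on a disc $B_1$ and $h=\sqrt2$ on a disc $B_2$. Let
$$y_1=s,\qquad y_2=t,\qquad y_3=s+t+\varepsilon h(s,t).$$
For small $\varepsilon>0$, each pair of observations is a diffeomorphism of the plane. Let $e=\cos(u_3-u_1-u_2)$ on $B_1$ and outside $B$. Let $e$ be the negative of this on $B_2$, and zero elsewhere. The plans $q_i=2\pi ky_i/\varepsilon$, with $k\sqrt2\to1/2$ modulo 1, approach the pointwise maximum.

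Suppose a plan attained it, and put $f_i=\exp(\mathbf iq_i)$. Then $f_3(s+t)=f_1(s)f_2(t)$ a.e. outside $B$. For each $a$, it follows that $f_1(s+a)/f_1(s)$ equals a function of $s+t$ outside a bounded set, and hence is constant. The same constant is obtained for $f_2$ and $f_3$. Thus $f_i(y)=\beta_i\exp(\mathbf i\omega y)$, with $\beta_3=\beta_1\beta_2$. The two small discs now require $\exp(\mathbf i\omega\varepsilon)=1$ and $\exp(\mathbf i\omega\varepsilon\sqrt2)=-1$, which is impossible. So no optimal plan exists.

Mixing cannot be omitted from Theorem 7(ii). Take observations $s$, $t$, $s+t$ and payoff $\cos(u_3-u_1-u_2)$. Require $\mathbf E\exp(\mathbf iq_1)=0$, which is expressed by the four costs $1\pm\cos u_1$ and $1\pm\sin u_1$. The plans $q_i=\omega y_i$ have value 1 and $\mathbf E\exp(\mathbf iq_1)=\exp(-\omega^2/2)$. For large $\omega$, adding $\pi$ to $q_1$ on a small symmetric subset of $\{\cos\omega s\ge1/2\}$ makes them feasible. Hence the constrained supremum is 1. As above, a plan of value 1 has $\exp(\mathbf iq_1)=\beta_1\exp(\mathbf i\omega s)$, and so is infeasible.

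We now allow infinite-dimensional observations. Let $X=\mathbb R^{\mathbb N}$ carry the standard Gaussian measure, and let $\mathcal H\subset L^2$ be the closed span of the coordinates. Agent $i$ observes a closed subspace $\mathcal H_i\subset\mathcal H$; that is, $y_i$ lists the values of an orthonormal basis of $\mathcal H_i$. Put $\mathcal H_0=\bigcap_i\mathcal H_i$.

**Assumption 10.**

(i) $\mathcal H_i\cap\mathcal H_j=\mathcal H_0$ for $i\ne j$;

(ii) the space $\mathcal R$ of tuples $(h_i)\in\prod_i(\mathcal H_i\ominus\mathcal H_0)$ with $\sum h_i=0$ is finite-dimensional.

Both conditions are automatic when $n=2$.

**THEOREM 11.** *Under Assumption 10, the following are equivalent:*

(i) *$\mathcal H_1+\dots+\mathcal H_n$ is closed;*

(ii) *the observations have the mixture property;*

(iii) *with $U_i=[0,2\pi]$, every bounded Borel payoff that is continuous in $u$ has an optimal plan.*

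*The implication from* (iii) *to* (i) *holds without Assumption 10.*

*Proof.* Theorem 7 shows that (ii) implies (iii).

Suppose (i) fails, and choose $\xi$ in the closure of $\sum\mathcal H_i$ but not in the sum. The payoff $\cos(u_1+\dots+u_n-\xi)$ has supremum 1. An optimal plan would satisfy
$$\prod_i\exp(\mathbf iq_i(y_i))=\exp(\mathbf i\xi)\quad\text{a.e.}\tag{6}$$
Let $\Pi_i$ be the projection onto $\mathcal H_i$. A bound $|\langle\xi,h\rangle|\le M\sum\|\Pi_ih\|$ for all $h$ would put $\xi$ in $\sum\mathcal H_i$, by the Hahn–Banach and Riesz theorems. Hence there are $h^k\in\mathcal H$ with $\langle\xi,h^k\rangle=\pi$ and $\Pi_ih^k\to0$ for every $i$.

Translation of $X$ by the coefficient sequence of $h^k$ preserves null sets, by the Cameron–Martin theorem. It reverses the sign of the right side of (6). It translates $y_i$ by a vector of $\ell^2$ norm $\|\Pi_ih^k\|\to0$, so the translated left side tends in probability to the original one. This contradiction shows that (iii) implies (i).

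Now assume (i). By Lemma 2(iii) and (iv), we may suppose that $\mathcal H_0=0$ and that each $\mathcal H_i$ is infinite-dimensional. Choose a nonzero finite-dimensional $\mathcal F_i\subset\mathcal H_i$ containing the $i$th components of all members of $\mathcal R$. Put $\mathcal G_i=\mathcal H_i\ominus\mathcal F_i$ and $\mathcal F=\sum\mathcal F_i$. The addition map
$$\mathcal F\times\mathcal G_1\times\dots\times\mathcal G_n\to\sum\mathcal H_i\tag{7}$$
is bijective. By (i), it is an isomorphism of Banach spaces.

Let $x$ now list an orthonormal basis of $\mathcal F$, and let $w_i=(w_{il})_{l\ge1}$ list one of $\mathcal G_i$. Agent $i$ observes $(L_ix,w_i)$, where the $L_i$ are pairwise transversal. By (7), the conditional law of $x$ given $w$ is a nondegenerate Gaussian. Lemma 2(ii) therefore lets us take $x$ and $w$ independent.

Again by (7), the covariance operator of $w$ is at least $1-\rho^2$ for some $0<\rho<1$. Thus in law
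$$w_i=\rho z_i+(1-\rho^2)^{1/2}w_i',\tag{8}$$
where $z$ is Gaussian, each $z_i$ is standard, and the $w_i'$ are standard and independent of each other and of $z$. Let $T$ be the Ornstein–Uhlenbeck operator that multiplies Hermite polynomials of degree $r$ by $\rho^r$. If $|f_i|\le1$ for $i\ne j$, conditioning on $z$ gives
$$\Big|\mathbf E\prod_if_i(w_i)\Big|=\Big|\mathbf E\prod_iTf_i(z_i)\Big|\le\|Tf_j\|_2.\tag{9}$$

Let $q^k$ be a convergent sequence of plans. Use a countable determining family of tests $K(x)\prod\psi_i(w_i)\varphi_i(u_i)$, with all factors bounded by 1 and each $\psi_i$ depending on finitely many coordinates. For each test put
$$f_i^k(y,w_i)=\psi_i(w_i)\varphi_i(q_i^k(y,w_i)),\qquad I_{il}^k=\|T(f_i^k-\mathbf E_lf_i^k)\|_2^2.$$
Here $\mathbf E_l$ integrates out $w_{il}$, and the norm includes integration in $y$. The Hermite expansion gives $\sum_lI_{il}^k\le\max_rr\rho^{2r}$. Pass to a subsequence along which all the $I_{il}^k$ converge. Their limits are summable in $l$, so we can let $N_k\to\infty$ slowly enough that, for every test,
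$$\lim_{N\to\infty}\ \limsup_k\sum_{N<l\le N_k}I_{il}^k=0.\tag{10}$$

Let $\mathcal Y_i$ be the compact space of Young measures on $\mathbb R^{\mathbb N}\times U_i$ with standard Gaussian first marginal. For fixed $y$ and $z$, let $\eta_i^{k,z}(y)\in\mathcal Y_i$ be the law of $(w_i,q_i^k(y,\tilde w_i))$. Here $w_i$ and $w_i'$ are independent and standard, and
$$\tilde w_{il}=w_{il}\quad(l\le N_k),\qquad \tilde w_{il}=\rho z_{il}+(1-\rho^2)^{1/2}w_{il}'\quad(l>N_k).$$
With $z$ random, $\eta^{k,z}$ is a mixed plan for the observations $L_ix$ and the action spaces $\mathcal Y_i$. By Theorem 6, a subsequence converges to a mixed plan $\eta^\theta$.

For $\eta\in\prod\mathcal Y_i$, let $\bar\varphi_i(w_i)$ be the conditional mean of $\varphi_i$ under $\eta_i$. Define
$$\Psi(\eta)=\mathbf E\prod_i\psi_i(w_i)\bar\varphi_i(w_i),$$
using the true joint law of $w$. For large $N$, define $\Psi_N$ in the same way, but conditioning $\varphi_i$ only on the first $N$ coordinates of $w_i$. Martingale convergence gives $\Psi_N\to\Psi$ boundedly and pointwise.

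Each $\Psi_N$ is continuous. Indeed, the *head* $(w_{il})_{i\le n,\,l\le N}$ has a density with respect to the product of its $n$ marginals. Approximating this density in $L^1$ by finite sums of products approximates $\Psi_N$ uniformly by continuous functions.

We claim that, for fixed large $N$ and $k\to\infty$,
$$\Big|\mathbf E\,K\prod_if_i^k(L_ix,w_i)-\mathbf E\,K\,\Psi_N(\eta^{k,z}(x))\Big|\le\sum_i\Big(\sum_{N<l\le N_k}I_{il}^k\Big)^{1/2}+o(1).\tag{11}$$
First integrate the coordinates $N<l\le N_k$ out of each $f_i^k$ separately. By (9) and the Hermite expansion, the error is at most the displayed sum.

What remains depends on the head and on the *tail* $(w_{il})_{i\le n,\,l>N_k}$. By (7), the closed spans of the tails have zero intersection. So the conditional mean of the head given the tail tends to zero, and its conditional covariance tends to its own nonsingular covariance. Their joint law thus approaches the product law in total variation. At a cost $o(1)$, replace the tail by an independent copy represented as in (8). Conditioning on $x$, the head, and $z$ gives (11).

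By (10) and (11), the test integrals of $q^k$ converge to $\mathbf E\,K\,\Psi(\eta^\theta(x))$. Choose the disintegration of $\eta_i\in\mathcal Y_i$ to be jointly Borel in $(\eta_i,w_i)$. Realize these conditional laws by independent uniform variables, and adjoin those variables to $\theta$. This exhibits the limit as a mixed plan, and Lemma 2(i) completes the proof. ∎

**COROLLARY 12.** *Let $B$ be an $n$-dimensional Brownian motion with nonsingular covariance. Let $s$ be an independent process with square-integrable paths. If agent $i$ observes the path*
$$y_i(t)=\int_0^ts_i(\tau)\,d\tau+B_i(t),\qquad0\le t\le1,$$
*then Theorem 7 applies.*

*Proof.* The spaces of Wiener integrals of the $B_i$ have a closed direct sum, so Theorem 11 applies to $B$. By the Cameron–Martin theorem, the law of $y$ is absolutely continuous with respect to that of $B$. Apply Lemma 2(ii). ∎

If two of the noises are correlated, quadratic covariation shows that this law is singular with respect to the product of its marginals.

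**Remark 13.** Assumption 10(ii) cannot be omitted from Theorem 11. Let $x_1,x_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^3$. Put
$$v_{il}=(1,i,i^2)\quad(1\le i\le5),\qquad v_{6l}=(1,6,36+2^{-l}),$$
and let $\mathcal H_i$ be the closed span of the $v_{il}\cdot x_l$. These spaces meet pairwise in zero, and the first three already sum to $\mathcal H$.

Put $b_i=(-1)^i\binom5{i-1}$. Fifth differences annihilate quartics, so
$$\xi_l=\sum_ib_i(v_{il}\cdot x_l)^2$$
has $L^2$ norm $O(2^{-l})$. With $\xi=\sum\xi_l$, the payoff $\cos(\sum u_i-\xi)$ has supremum 1.

Suppose (6) held, and fix all blocks except $x_l$. Taking one multiplicative difference along the kernel of each of the other five forms shows that $\exp(\mathbf iq_i)$ has trivial fifth differences in its $l$th argument. Being measurable, it is the exponential of $\mathbf i$ times a real polynomial in that argument. The six squares $(v_{il}\cdot x_l)^2$ are linearly independent, since no conic contains all six points. Comparing quadratic terms in (6) shows that the quadratic coefficient for agent 1 is $b_1=-1$. For each higher degree the six powers are also linearly independent, so the higher coefficients vanish.

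Thus the second multiplicative difference of $\exp(\mathbf iq_1)$, with unit step in its $l$th argument, equals $\exp(-2\mathbf i)$ for every $l$. But it tends to 1 in probability as $l\to\infty$, by approximation with functions of finitely many coordinates. Hence no optimal plan exists.

We have not determined whether transversality can be omitted from Theorem 6. Without it, the proof of Lemma 3 leads to the directional Gowers norms considered in [2], to which (A) does not apply.

**Remark 14.** In [17], agreement with a concave envelope at extremizing points is a hypothesis on the integrand. In Theorem 7(iii), it is a conclusion about the value function of the coupled problem. For a single allocation, [17] needs less semicontinuity than we do and obtains a plan at every admissible budget. Remark 9 shows that coupled problems with several constraints need not have such a plan.

Several ingredients above are adapted from earlier work. The energy argument in Theorem 6 and the factorization (4) follow the methods of Green and Tao [6], [7]. The auxiliary group in Lemma 3 is a version of the lifting construction in [8, Appendix C]. Szegedy [16] describes limits of functions on abelian groups by functions on nilspaces, which are in general larger than the original domain. The closed product $AB$ and the compatible choice in Lemma 5 are what return such a limit to plans on the original observation spaces. The continuity of $\Psi_N$ is the argument of Milgrom and Weber [10]. Smoothing by noise and separating the influential coordinates are standard in the study of correlated sources; see [5].
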